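# Unsplittable Flow off the Path: A PTAS for Star-Minor-Free Graphs with Constantly Many Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unsplittable flow problem asks for a most profitable set of tasks that can each be routed along a single path of a graph without overloading an edge. When the graph is itself a path (UFP), Grandoni, Mömke, and Wiese achieved the ratio $1+\frac{1}{e+1}+\varepsilon$ [SODA 2022] and afterwards a PTAS [STOC 2022]. Already on a ring, the best polynomial time ratio that we know of is $2+\varepsilon$.

We give a PTAS for all simple graphs that exclude a fixed star $K_{1,t}$ as a minor. These include rings, trees with boundedly many leaves, and the subdivisions of any fixed graph. Capacities and demands are arbitrary, and no resource augmentation is used. The solution may also be required to obey a constant number of knapsack constraints on the selected tasks, which to our knowledge is new even on a path. On every minor-closed class of graphs that excludes no star, the problem is APX-hard. So, unless P = NP, our result covers exactly the minor-closed classes that admit a PTAS.

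The proof is a reduction that calls the known PTAS for UFP as a subroutine. Its main ingredient is a rerouting argument, which lets a dynamic program handle tasks with several possible routes without selecting any of them twice.

## 1 Introduction

An instance of *unsplittable flow* consists of a simple undirected graph $G=(V,E)$ with capacities $u(e)\in\mathbb N_0$ and a set $T$ of $n$ tasks. A task $i$ has two distinct endpoints, a positive integer demand $d(i)$, a profit $w(i)\in\mathbb N_0$, and a set of *routes*. The routes are either all paths between its endpoints or an explicit list of such paths. A *routed set* $S$ is a set of distinct tasks, each with one of its routes. We write $S(e)$ for the members whose route contains $e$, and $d(\cdot)$ and $w(\cdot)$ for total demand and total profit. The set $S$ *respects the capacities* if $d(S(e))\le u(e)$ for all $e$.

In the problem *with $k$ budgets*, each task also has costs $c_1(i),\dots,c_k(i)\in\mathbb N_0$, which do not depend on its route. The total cost $c_\ell(S)$ must not exceed a given bound, for each $\ell$. We look for a routed set of maximum profit that obeys all these constraints. UFP is the case where $G$ is a path and $k=0$.

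A path can describe a resource that varies over time, or a single communication line. A schedule that repeats every week, or a ring network, calls for a cycle instead. A line with a few branches calls for a tree. Budgets express limits on money, on energy, or on the number of accepted tasks.

UFP is strongly NP-hard (see [BSW14]). Its polynomial time approximation ratio went from $7+\varepsilon$ [BSW14] to $2+\varepsilon$ [AGLW14] and $5/3+\varepsilon$ [GMWZ18]. Grandoni, Mömke, and Wiese [GMW22a] lowered it to $1+\frac1{e+1}+\varepsilon<1.269$, for small $\varepsilon$, by means of a randomized solitary game. The same authors then found a PTAS [GMW22b]. An EPTAS is impossible unless FPT = W[1] [Wie17].

Less is known for other graphs. For rings, Bansal, Chakrabarti, Epstein, and Schieber [BCES06] gave a QPTAS, assuming quasi-polynomially bounded capacities and demands. In polynomial time one can cut the ring at an edge of least capacity, which adds $1+\varepsilon$ to the ratio for paths [CCGK07, BSW14]. With [GMW22b] this gives $2+\varepsilon$. Trees were studied in [CEK09, ACEW16], and stars are APX-hard [SV07]. We are not aware of a PTAS for rings, for three paths glued at one vertex, or for a path with one budget.

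Two obstacles stand in the way of extending the PTAS. First, the tasks that pass through a branching vertex can have demands of unboundedly many magnitudes, so we cannot guess how much capacity they leave to the others. Second, a task with several routes may be attractive to several subproblems, although its profit can be earned only once. If the alternatives of a task are unrelated subpaths, this makes the problem APX-hard even on a path [Spi99, DGK24].

### 1.1 Our Contribution

We extend the guarantee $1+\varepsilon$ from paths to all graphs without a fixed star minor, and we allow budgets.

**Theorem 1.** *For all fixed $t\ge3$, $k\ge0$, and $\varepsilon>0$, unsplittable flow with $k$ budgets has a polynomial time $(1+\varepsilon)$-approximation algorithm on graphs with no $K_{1,t}$ minor.*

The case $t=3$ contains paths and rings. A tree with fewer than $t$ leaves has no $K_{1,t}$ minor, and neither does a subdivision of a graph with fewer than $t/2$ edges. For paths without budgets, Theorem 1 is the following known result, which we use as a black box and do not reprove.

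**Theorem 2 (Grandoni, Mömke, and Wiese [GMW22b]).** *For every fixed $\varepsilon>0$ there is a polynomial time $(1+\varepsilon)$-approximation algorithm for UFP.*

Theorem 1 follows by combining it with our reduction.

**Theorem 3.** *Suppose that UFP has a polynomial time $\alpha$-approximation algorithm for a constant $\alpha\ge1$. Then for all fixed $t\ge3$, $k\ge0$, and $\varepsilon>0$, unsplittable flow with $k$ budgets has a polynomial time $(\alpha+\varepsilon)$-approximation algorithm on graphs with no $K_{1,t}$ minor.*

The reduction is deterministic. If the subroutine is randomized, we amplify each call by repetition, and the guarantee holds with high probability. Together with the hardness of stars, we obtain a classification.

**Corollary 4.** *Let $\mathcal G$ be a minor-closed class of graphs. If some star is missing from $\mathcal G$, then for each fixed $k$, unsplittable flow with $k$ budgets has a PTAS on $\mathcal G$. Otherwise it is APX-hard on $\mathcal G$, even with unit profits and no budgets.*

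The reduction has two parts.

**A Layered Solution.** Following [GMWZ17], we first discard a few tasks to create free capacity. The regions of large free capacity around the branching vertices form a nested chain, and each of them has a boundary of constant size. We then spend part of the free capacity on rerouting. Afterwards, for all but constantly many tasks per layer of the chain, the set of routes of a task determines which subproblem is responsible for it. This is where we use that all routes of a task share their endpoints.

**The Menu DAG.** We encode the possible chains as paths in a DAG of polynomial size. Each arc carries a subproblem, which is a single task, an almost integral LP, or an instance of UFP. Without budgets it suffices to find a longest path. With budgets, we arrange that each arc accounts for only a tiny share of the optimal profit, and this allows us to round a Lagrangian relaxation.

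We borrow several standard tools: shifting over capacity scales (as in [BSW14]), guessing step-shaped load profiles [BCES06], rounding basic LP solutions [FC84, GZ10], and Lagrangian relaxation of budgets (as in [BBGS11]). Two auxiliary lemmas and Corollary 4 are proved in Appendix A.

### 1.2 Preliminaries

We assume that $1/\varepsilon\ge2$ is an integer. A route *uses* a set $X\subseteq E$ if it contains an edge of $X$, and it is *inside* $X$ if all its edges are in $X$. We apply the same words to members of a routed set.

A *hub set* contains all vertices of degree other than 2 and at least two vertices of every cycle. It splits $E$ into *segments*, which are paths between two hubs with no hub in their interior. Making one more vertex a hub creates one more segment. The next lemma is a weak form of a result of Kleitman and West [KW91].

**Lemma 5.** *In a connected graph with no $K_{1,t}$ minor, one can find in polynomial time a hub set with at most $t^4$ segments.*

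Suppose that there are at most $q$ segments. A task has at most $2^{q+2}$ routes, since each route is a union of segments once the endpoints of the task are made hubs.

A set $A\subseteq E$ is a *core* if, in every segment, the edges outside $A$ form a possibly empty subpath, called a *gap*. Let $V(A)$ consist of all vertices other than the inner vertices of gaps. Thus $V(A)$ contains all hubs and both ends of every edge of $A$. The *boundary* $\partial A$ consists of the first and the last edge of each gap, so $|\partial A|\le2q$. There are $|E|^{O(q)}$ cores. If $A'\subseteq A$ are cores, then $V(A')\subseteq V(A)$.

**Lemma 6.** *Let $A'\subseteq A$ be cores, let $Z=A\setminus A'$, and let $\partial A'\cap A\subseteq F\subseteq Z$.*

1. *A route that contains a vertex of $V(A)$ and is not inside $A$ uses $\partial A$.*
2. *A route that is inside $A$ but not inside $A'$ either uses $F$ or is inside $Z\setminus F$.*
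3. *A route inside $Z\setminus F$ avoids $V(A')$ and lies in the interior of one segment. Its task has no other route that avoids $V(A')$, and no route inside $A'$.*

*Proof.* A route that contains an edge of a gap, but neither its first nor its last edge, visits only inner vertices of that gap. This proves 1.

Now let a route be inside $A$, not inside $A'$, and disjoint from $F$. It does not use $\partial A'$, so by 1 it avoids $V(A')$. Hence it is inside $Z\setminus F$, which proves 2.

The same argument shows that a route inside $Z\setminus F$ avoids $V(A')$. A path that avoids all hubs stays in the interior of a segment, and so it is determined by its endpoints. These endpoints are not in $V(A')$, so no path inside $A'$ joins them. ∎

**Lemma 7.** *Consider an LP whose nonnegative variables are partitioned into groups. The sum of each group is at most 1, and there are $m$ further inequalities. In a basic solution, all but at most $m$ groups are integral.*

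*Proof.* Add a slack variable to every constraint. A basic solution has at most as many positive variables as there are constraints. Each group, together with its slack variable, contains at least one of them. A non-integral group contains at least two. ∎

Finally, we often *sweep* a sequence of objects of total weight $W$ with a threshold $\tau$. We scan the sequence and mark an object as soon as the weight since the previous mark, including this object, exceeds $\tau$. There are at most $W/\tau$ marks, and every run of unmarked objects weighs at most $\tau$.

## 2 A Layered Solution

In this section $G$ is connected and has at most $q$ segments, and we ignore the budgets. We replace every $d(i)$ by $2d(i)$ and every $u(e)$ by $2u(e)+1$. The same routed sets respect the capacities as before, but now they leave at least one unit free on each edge. Let $u_{\max}$ be the largest capacity.

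We need a version of the slack lemma of [GMWZ17] for such graphs.

**Lemma 8.** *There is an integer $K=O(\frac q\varepsilon\log\frac q\varepsilon)$ with the following property. Every routed set $S$ that respects the capacities has a subset $S_1$ with $w(S_1)\ge(1-\varepsilon)w(S)$ whose slack $s(e):=u(e)-d(S_1(e))$ satisfies*
$$\sum_{i\in S_1(e)}\min\{d(i),x\}\le Kx\qquad\text{for all }e\in E\text{ and all }x\ge s(e).\tag{2.1}$$

We fix the constants
$$\beta:=\tfrac1{100},\qquad M:=2qK/\beta,\qquad R:=M^{1/\varepsilon},\qquad D:=2KR(2q+R).$$
An integer *offset* $j_0$ with $1-1/\varepsilon\le j_0\le0$ defines exponents $j_b:=j_0+b/\varepsilon$ and scales $\theta_b:=M^{j_b}$ for $b\ge0$. Note that $\theta_{b+1}=R\theta_b$. Let $B$ be the least index with $\theta_B\ge Mu_{\max}$. A task is *$b$-light* if $d(i)\le\theta_b/M$, and *$b$-heavy* otherwise.

**Definition 9.** A *layered solution* consists of a routed set $S^*$, an offset, cores $E=A_0\supseteq A_1\supseteq\dots\supseteq A_B=\emptyset$, and edge sets $F_0,\dots,F_{B-1}$. Let $Z_b:=A_b\setminus A_{b+1}$, and let $N_b$ consist of the members of $S^*$ that are inside $A_b$ but not inside $A_{b+1}$. We require $\partial A_{b+1}\cap A_b\subseteq F_b\subseteq Z_b$, $|F_b|\le2q+R$, and the following for all $b$.

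1. Each $e\in Z_b$ satisfies $d(S^*(e))\le u(e)-(1-4\beta)\theta_b$.
2. Among the members of $S^*$ that use $\partial A_b$, at most $2qK$ are $b$-heavy, and the $b$-light ones have total demand at most $2\beta\theta_b$.
3. The sum of $\min\{d(i),\theta_{b+1}\}$ over the members of $S^*$ that use $F_b$ is at most $D\theta_b$.
4. If a $b$-light task of $S^*$ has a route inside $A_b$, then $S^*$ routes it inside $A_b$.
5. If a $(b+1)$-light task of $N_b$ has a route inside $Z_b\setminus F_b$, then $S^*$ assigns it this route.

The sets $Z_b$ partition $E$, so $S^*$ respects the capacities. Properties 4 and 5 are what will keep the subproblems from competing for tasks.

**Lemma 10.** *For every routed set $S$ that respects the capacities, there is a layered solution $S^*$ that consists of tasks of $S$, possibly rerouted, and has profit at least $(1-2\varepsilon)w(S)$.*

We prove the lemma in three steps, starting from the set $S_1$ of Lemma 8. The function $s\ge1$ always denotes the slack of $S_1$, even after we have removed or moved tasks.

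**Choosing the cores.** For an integer $j$, let $C_j$ contain the longest prefix and the longest suffix of each segment on which $s(e)\ge M^j$. These sets are nested cores, and $C_j=E$ for $j\le0$. Every $e\in\partial C_j$ has $s(e)<M^j$.

The *level* of a member of $S_1$ is the largest $j$ such that it is inside $C_j$. We remove all members whose level is congruent to $j_0-1$ modulo $1/\varepsilon$. For some offset $j_0$ this costs at most $\varepsilon w(S_1)$. We fix this offset and put $A_b:=C_{j_b}$. Then $A_0=E$, $A_B=\emptyset$, and $s(e)\ge\theta_b$ on $A_b$.

Consider a remaining member that uses $\partial A_b$. Its level is less than $j_b$ and differs from $j_b-1$, so it is not inside $C_{j_b-1}$. It contains a vertex of $V(A_b)\subseteq V(C_{j_b-1})$, so by Lemma 6 it uses $\partial C_{j_b-1}$. That boundary has at most $2q$ edges, each with slack less than $\theta_b/M$. By (2.1),
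$$\sum_{i\text{ uses }\partial A_b}\min\{d(i),\theta_b/M\}\le 2qK\theta_b/M=\beta\theta_b.\tag{2.2}$$
So at most $2qK$ of these members are $b$-heavy, and the $b$-light ones have total demand at most $\beta\theta_b$.

**Moving tasks inward.** The *home* of a task is the largest $h$ such that the task has a route inside $A_h$. Let $X_h$ consist of the $h$-light members with home $h$ that are not currently inside $A_h$. Their endpoints are in $V(A_h)$, so they use $\partial A_h$ by Lemma 6. Thus (2.2) gives $d(X_h)\le\beta\theta_h$. For all $h$ at once, we move the tasks of $X_h$ to routes inside $A_h$.

An edge of $Z_b$ belongs to $A_h$ only for $h\le b$. So the tasks moved onto it have total demand at most $\sum_{h\le b}\beta\theta_h\le2\beta\theta_b$.

A task of $X_h$ can use $\partial A_b$ after the move only if $h<b$, and then it is $b$-light. Since $\sum_{h<b}\beta\theta_h\le\beta\theta_b$, property 2 holds. Property 4 holds as well: a $b$-light task with a route inside $A_b$ has home $h\ge b$ and is $h$-light, so it is now inside $A_h\subseteq A_b$.

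**Choosing the cuts.** Fix $b<B$, and define $N_b$ from the current routes. Let $O_b$ consist of the $(b+1)$-light members of $N_b$ that use $\partial A_{b+1}$. By property 2, $d(O_b)\le2\beta\theta_{b+1}$.

We start with $F_b:=\partial A_{b+1}\cap A_b$. Call a task of $O_b$ *movable* if it has a route inside $Z_b\setminus F_b$. This route is unique by Lemma 6, and we call it the *shortcut* of the task. We repeat the following for as long as possible:

> Find an edge $e\in Z_b\setminus F_b$ with $s(e)<\theta_{b+1}$ such that the movable tasks whose shortcuts contain $e$ have total demand more than $2\beta\theta_b$. Add $e$ to $F_b$.

Each repetition makes tasks of total demand more than $2\beta\theta_b$ permanently immovable. Hence there are at most $R$ repetitions, and $|F_b|\le2q+R$. At the end we move every task that is still movable to its shortcut. Let $S^*$ be the result of doing this for all $b$.

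The moved tasks stay in $N_b$, so property 4 is preserved. A shortcut is inside $A_b$ and avoids $V(A_{b+1})$. It therefore uses none of the boundaries $\partial A_h$, and property 2 is preserved too.

For property 1, let $e\in Z_b$. The shortcuts add at most $2\beta s(e)$ to its load. If $s(e)<\theta_{b+1}$, this follows from the stopping rule and $\theta_b\le s(e)$. Otherwise it follows from $d(O_b)\le2\beta\theta_{b+1}$. Counting both kinds of moves,
$$d(S^*(e))\le u(e)-s(e)+2\beta\theta_b+2\beta s(e)\le u(e)-(1-4\beta)\theta_b.$$

For property 3, note that each $e\in F_b$ has $s(e)<\theta_{b+1}$ and lies on none of the shortcuts taken. By (2.1), it contributes at most $K\theta_{b+1}+2\beta\theta_b\le2KR\theta_b$ to the sum. There are at most $2q+R$ such edges.

For property 5, let a $(b+1)$-light task of $N_b$ have a route $P$ inside $Z_b\setminus F_b$. Suppose that it had a different route before the last step. By Lemma 6 that route contains a vertex of $V(A_{b+1})$, and hence it uses $\partial A_{b+1}$. So the task was in $O_b$ and movable, and we moved it to $P$.

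Profit was lost only in Lemma 8 and in the choice of the offset. This proves Lemma 10. ∎

## 3 The Menu DAG

From now on we assume an $\alpha$-approximation algorithm for UFP. Section 3.1 builds a DAG that represents all layered solutions. Section 3.2 optimizes over it under budgets and completes the proof of Theorem 3.

### 3.1 The Menu DAG and How to Build It

A *menu DAG* is a directed acyclic graph with a source and a sink. Each arc carries an implicitly described *menu*, which is a nonempty family of routed sets closed under taking subsets. Some sets of each menu are designated as *reference sets*. A *selection* along a directed path picks one set from the menu of each arc.

The following lemma involves a partition of the tasks into classes. The classes matter only for the budgets.

**Lemma 11.** *Fix $q$, $g$, and $\varepsilon$. Suppose that each component of $G$ has at most $q$ segments and that $T$ is partitioned into classes $T_1,\dots,T_g$. In polynomial time we can build a menu DAG with these properties.*

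1. *In any selection along a source–sink path, no task occurs twice, and the union of the selected sets respects the capacities.*
2. *Given an arc and nonnegative rational profits $w'$, we can compute in polynomial time a set $U$ in its menu such that $w'(U)\ge w'(U^*)/\alpha$ for all reference sets $U^*$ of this arc.*
3. *For every routed set $S$ that respects the capacities, there is a selection of reference sets along a source–sink path whose union consists of tasks of $S$ and has profit at least $(1-2\varepsilon)w(S)$.*
4. *For each arc, either its menu involves at most one task, or all tasks in its menu belong to one class, or they all have both endpoints in the interior of the same segment.*

It suffices to treat connected graphs, since the DAGs of the components can be joined in series. We use the scaling and the constants of Section 2, and we put
$$m:=2q+2D/\beta+1,\qquad \mu:=\beta/(gm).$$

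**States.** A *state* $(j,A,L)$ consists of

- an integer $j$ with $1-1/\varepsilon\le j\le\log_Mu_{\max}+1+1/\varepsilon$,
- a core $A$, and
- a routed set $L$ of at most $2qK$ tasks.

Informally, $A$ is the part of the graph that remains to be processed, and $L$ lists the earlier choices that we must remember. The source has an arc to each state $(j,E,\emptyset)$ with $j\le0$. Each state $(j,\emptyset,\emptyset)$ has an arc to the sink. These arcs have the menu $\{\emptyset\}$, and $\emptyset$ is a reference set.

**Transitions.** Take two states $(j,A,L)$ and $(j+1/\varepsilon,A',L')$ with $A'\subseteq A$. Write $\theta:=M^j$, $\theta':=R\theta$, and $Z:=A\setminus A'$. A *transition* between these states consists of

- a set $F$ with $\partial A'\cap A\subseteq F\subseteq Z$ and $|F|\le2q+R$;
- a routed set $\Lambda$ of at most $D/\mu$ tasks, all routed inside $A$ and none occurring in $L$;
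- a partition $\mathcal J$ of $Z$ into at most $m-1$ subpaths of segments;
- for each class $T_\gamma$ and each $J\in\mathcal J\cup\{A'\}$, a *reservation* $r(\gamma,J)\in[0,(D+1)\theta]$ that is an integer multiple of $\beta\theta/g$.

Let $r(J):=\beta\theta+\sum_\gamma r(\gamma,J)$. For $e\in J\in\mathcal J$, define the residual capacity
$$u'(e):=u(e)-\theta/10-d(L(e))-d(\Lambda(e))-r(J).$$
The transition is *valid* if it meets three conditions.

- **(V1)** $u'(e)\ge0$ for all $e\in Z$.
- **(V2)** Every member of $L\cup\Lambda$ whose task has a route inside $A'$ belongs to $L'$.
- **(V3)** The total demand of the members of $(L\cup\Lambda)\setminus L'$ that use $A'$ is at most $\theta'/20-r(A')$.

Consider the tasks that occur in neither $L$ nor $\Lambda$. Such a task is *local* if it has a route inside $Z\setminus F$. It is a *candidate* if it is not local, has demand at most $\mu\theta$, and has a route inside $A$ but none inside $A'$.

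For each valid transition we join its two states by a directed path with new inner nodes. This path has the following arcs.

- There is one arc for each member $i$ of $\Lambda$. Its menu is $\{\emptyset,\{i\}\}$, and both sets are reference sets.
- There is one arc for each segment. Its menu consists of the sets of local tasks of this segment that are routed inside $Z\setminus F$ and respect the capacities $u'$. All of them are reference sets.
- There is one arc for each class $T_\gamma$. Its menu consists of the sets of candidates from $T_\gamma$, routed inside $A$, such that for every $J\in\mathcal J\cup\{A'\}$ the members that use $J$ have total demand at most $r(\gamma,J)+\beta\theta/g$. The reference sets are those that obey the stricter bounds $r(\gamma,J)$.

A state or a transition is described by constantly many edges, routed tasks, and numbers from a range of polynomial size. So we can build the DAG in polynomial time. Property 4 of Lemma 11 follows from the construction and Lemma 6. The next three lemmas give the other properties.

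**Lemma 12.** *The DAG has property 1.*

*Proof.* Fix a selection along a source–sink path. For a state $(j,A,L)$ on this path, let $U$ be the union of the sets selected before it, and let $\theta=M^j$. We claim:

- **(I1)** Every member of $U$ whose task has a route inside $A$ belongs to $L$.
- **(I2)** The members of $U\setminus L$ that use $A$ have total demand at most $\theta/10$.

At the first state $U=\emptyset$. Suppose that the claim holds at $(j,A,L)$, and consider the transition that follows.

Local tasks have no route inside $A'$ by Lemma 6, and candidates have none by definition. So a selected member with a route inside $A'$ is in $\Lambda$ or, by (I1), in $L$. Now (V2) gives (I1) for the next state.

For (I2), a selected member that uses $A'$ and is not in $L'$ belongs to $U\setminus L$, or to $(L\cup\Lambda)\setminus L'$, or to a class arc of the transition. The first kind has total demand at most $\theta/10$, and the last kind at most $r(A')$. By (V3), the total is at most $\theta/10+\theta'/20\le\theta'/10$. This proves the claim.

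The arcs of one transition offer disjoint sets of tasks. Each of these tasks has a route inside $A$ and does not occur in $L$, so by (I1) it was not selected earlier. Hence no task occurs twice.

The cores along the path shrink from $E$ to $\emptyset$. So every edge $e$ lies in the set $Z$ of exactly one transition, say $e\in J\in\mathcal J$. Later transitions route their tasks inside $A'$ and do not use $e$. By (I2), earlier transitions load $e$ with at most $\theta/10+d(L(e))$. The transition itself adds at most $d(\Lambda(e))+r(J)+u'(e)$. These terms sum to $u(e)$. ∎

**Lemma 13.** *The DAG has property 2.*

*Proof.* Arcs with at most one task are trivial. The arc of a segment is an instance of UFP on that segment, with capacities $\lfloor u'(e)\rfloor$ on $Z$ and $0$ elsewhere. We apply the $\alpha$-approximation algorithm to it.

For the arc of a class $T_\gamma$, introduce a variable $x_{i,P}\ge0$ for each candidate $i\in T_\gamma$ and each of its routes $P$ inside $A$. We maximize $\sum_{i,P}w'(i)x_{i,P}$ subject to
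$$\sum_Px_{i,P}\le1\quad\text{for all }i,\qquad\quad\sum_{i,P:\;P\text{ uses }J}d(i)x_{i,P}\le r(\gamma,J)\quad\text{for all }J\in\mathcal J\cup\{A'\}.$$
Every reference set is a feasible solution. Compute an optimal basic solution, and select each task that has a positive variable, on one route in its support. The profit is at least the LP value. By Lemma 7 at most $m$ tasks are fractional. So each reservation is exceeded by at most $m\mu\theta=\beta\theta/g$, as the menu allows. ∎

**Lemma 14.** *The DAG has property 3.*

*Proof.* Let $S^*$ be the layered solution that Lemma 10 gives for $S$. Let $L_b$ consist of its $b$-heavy members that use $\partial A_b$. By Definition 9(2), $(j_b,A_b,L_b)$ is a state. We have $L_0=\emptyset$ because $\partial E=\emptyset$, and $L_B=\emptyset$ because all tasks of $S^*$ are $B$-light.

The sets $N_b$ partition $S^*$. It thus suffices to find a valid transition from state $b$ to state $b+1$ along which $N_b$ is a union of reference sets. We use the notation $\theta,\theta',A,A',L,L',Z$ for these two states.

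Take $F:=F_b$. The members of $N_b$ are inside $A$, so none of them is in $L$. We split $N_b$ into three parts:

- $\Lambda$, the members that use $F$ and have demand more than $\mu\theta$;
- $Y$, the other members that use $F$;
- $Q$, the members that do not use $F$.

Definition 9(3) gives $|\Lambda|\le D/\mu$ and $d(Y)\le D\theta$. By Lemma 6, the members of $Q$ are inside $Z\setminus F$, so they are local. The members of $Y$ are $(b+1)$-light, since $\mu\theta\le\theta'/M$. By Definition 9(4) they have no route inside $A'$, and by Definition 9(5) they are not local. Hence they are candidates.

The set $Z$ consists of at most $2q$ subpaths of segments. Give each inner vertex of these subpaths a weight equal to the total demand of the tasks of $Y$ that have an endpoint there. Sweep each subpath with threshold $\beta\theta$, and cut it at the marked vertices. The total weight is at most $2D\theta$, so this yields a partition $\mathcal J$ with at most $2q+2D/\beta=m-1$ parts.

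For $J\in\mathcal J\cup\{A'\}$, let $Y_J$ consist of the members of $Y$ that use $J$. Let $r(\gamma,J)$ be $d(Y_J\cap T_\gamma)$, rounded up to a multiple of $\beta\theta/g$. Then each $Y\cap T_\gamma$ is a reference set, and
$$r(J)\le d(Y_J)+2\beta\theta.\tag{3.1}$$

Let $e\in J\in\mathcal J$. A route that uses $J$ but does not contain $e$ ends at an inner vertex of $J$. Therefore $d(Y_J)\le d(Y(e))+\beta\theta$. The sets $L,\Lambda,Y,Q$ are disjoint subsets of $S^*$, so (3.1) and Definition 9(1) give
$$u'(e)\ge d(Q(e))+\left(1-7\beta-\tfrac1{10}\right)\theta\ge d(Q(e)).$$
This proves (V1). It also shows that $Q$ splits into reference sets of the segment arcs.

No member of $L\cup\Lambda\cup Y$ is inside $A'$. Suppose that a member of $L\cup\Lambda$ has some route inside $A'$. Then it is $(b+1)$-heavy by Definition 9(4). Its endpoints are in $V(A')$, so it uses $\partial A'$ by Lemma 6. Hence it is in $L'$, which proves (V2).

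Finally, consider the members of $Y$ and of $(L\cup\Lambda)\setminus L'$ that use $A'$. They all use $\partial A'$ by Lemma 6, and they are all $(b+1)$-light. By Definition 9(2) their total demand is at most $2\beta\theta'$. Together with (3.1) and $2\beta\theta'+2\beta\theta\le\theta'/20$, this proves (V3). ∎

This completes the proof of Lemma 11.

### 3.2 From the DAG to a Solution

Let $\mathrm{opt}$ be the optimal profit. If $k=0$, we apply Lemma 11 with $q=t^4$ and $g=1$. We label each arc with the profit of the set computed for it by property 2, and we take a longest source–sink path. By properties 1 and 3, this gives a feasible solution of profit at least $(1-2\varepsilon)\mathrm{opt}/\alpha$.

It remains to handle budgets.

**Lemma 15.** *For fixed $t$, $k\ge1$, and $\varepsilon$, we can compute in polynomial time a feasible solution of profit at least $\left(\frac{1-3\varepsilon}{\alpha}-\varepsilon\right)\mathrm{opt}$ on graphs with no $K_{1,t}$ minor.*

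*Proof.* To *guess* an object means to try all of its polynomially many possible values. We discard infeasible outcomes and return the best remaining one, so we only need to analyze the correct guesses. Assume $\mathrm{opt}>0$, and fix an optimal solution OPT.

**Making all profits small.** Guess a power of two $\Omega$ with $\mathrm{opt}\le\Omega<2\,\mathrm{opt}$. Put
$$\eta:=\varepsilon^2/(10k),\qquad\Delta:=\eta\Omega.$$
At most $1/\eta$ tasks of OPT have profit more than $\Delta$. We guess them and their routes, select them, and reduce the capacities and budgets accordingly. Then we delete all tasks of profit more than $\Delta$ from the instance. Let $S$ be the rest of OPT.

If a budget has dropped to zero, we delete the tasks with positive cost for it. After scaling the costs, we may thus assume that all $k$ bounds equal 1. We write $c(\cdot)$ for the vector of costs.

**Splitting the solution into stretches.** Start with the hubs of Lemma 5. Weight each other vertex by the total profit of the tasks of $S$ that have an endpoint there. Sweeping the segments with threshold $\Delta$ marks at most $2/\eta$ vertices in total. We guess these vertices and make them hubs. Each component now has at most $q:=t^4+2/\eta$ segments. For each segment, the tasks of $S$ with both endpoints in its interior have profit at most $\Delta$.

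Next list $T$ in a fixed order, giving weight $w(i)$ to the tasks of $S$ and weight $0$ to the others. Sweep with threshold $\Delta$, guess the marks, and cut the list after each mark. This gives $g\le1/\eta+1$ classes, each containing at most $2\Delta$ of the profit of $S$.

Build the DAG of Lemma 11. Property 3 gives a source–sink path with reference sets whose union $S'$ satisfies $w(S')\ge(1-2\varepsilon)w(S)$ and $c_\ell(S')\le1$ for all $\ell$. By property 4, each of these reference sets has profit at most $2\Delta$.

Sweep the arcs of this path with threshold $\Delta$, and cut the path after each marked arc. We obtain at most $1/\eta+1$ *stretches*. Let $v_0,v_1,\dots$ be their end nodes, which we guess. Let $S'_z$ be the part of $S'$ that is selected between $v_{z-1}$ and $v_z$. Then $w(S'_z)\le3\Delta$.

Let $\mathcal U_z$ be the family of all unions of selections along paths from $v_{z-1}$ to $v_z$. It is closed under taking subsets. By property 1, any choice of one set from each $\mathcal U_z$ gives a routed set that respects the capacities.

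**Generating sets for each stretch.** For each vector $\lambda\in\{0,\Delta,2\Delta,\dots,\Omega\}^k$, define
$$w_\lambda(i):=\begin{cases}w(i)-\lambda\cdot c(i)&\text{if this value is at least }\varepsilon w(i),\\0&\text{otherwise.}\end{cases}$$
In both cases $(1-\varepsilon)w(i)-\lambda\cdot c(i)\le w_\lambda(i)\le w(i)$.

Using property 2 and a longest path computation, we find $U\in\mathcal U_z$ with $w_\lambda(U)\ge w_\lambda(S'_z)/\alpha$. We remove from $U$ the tasks with $w_\lambda(i)=0$. Then we remove further tasks one at a time, as long as $w(U)>4\Delta/\varepsilon$. If this last step removes anything, we are left with $w(U)\ge4\Delta/\varepsilon-\Delta\ge3\Delta/\varepsilon$, and hence
$$w_\lambda(U)\ge\varepsilon w(U)\ge3\Delta\ge w_\lambda(S'_z).$$
In either case the final set $U_{z,\lambda}\in\mathcal U_z$ satisfies
$$w(U_{z,\lambda})\le\frac{4\Delta}\varepsilon,\qquad w(U_{z,\lambda})-\lambda\cdot c(U_{z,\lambda})\ge\frac{(1-\varepsilon)w(S'_z)-\lambda\cdot c(S'_z)}\alpha.\tag{3.2}$$

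**Combining the stretches.** Consider the LP that maximizes $\sum_{z,\lambda}w(U_{z,\lambda})y_{z,\lambda}$ over $y\ge0$, subject to
$$\sum_\lambda y_{z,\lambda}\le1\quad\text{for all }z,\qquad\quad\sum_{z,\lambda}c_\ell(U_{z,\lambda})y_{z,\lambda}\le1\quad\text{for all }\ell.$$
By duality, its value is the minimum over $\pi\in\mathbb R^k_{\ge0}$ of
$$\|\pi\|_1+\sum_z\max\Big\{0,\ \max_\lambda\big(w(U_{z,\lambda})-\pi\cdot c(U_{z,\lambda})\big)\Big\}.$$
If some $\pi_\ell>\Omega$, this expression exceeds $w(S')$. Otherwise let $\lambda$ be $\pi$ with each coordinate rounded up to a multiple of $\Delta$. By (3.2) and $c_\ell(S')\le1$, the expression is at least
$$\|\pi\|_1+\frac{(1-\varepsilon)w(S')-\|\lambda\|_1}\alpha\ \ge\ \frac{(1-\varepsilon)w(S')}\alpha-k\Delta.$$
So the LP value is at least $(1-3\varepsilon)w(S)/\alpha-k\Delta$.

Compute an optimal basic solution, and select the sets $U_{z,\lambda}$ with $y_{z,\lambda}=1$. They respect the capacities and the budgets. By Lemma 7 at most $k$ stretches are fractional, and by (3.2) omitting them loses at most $4k\Delta/\varepsilon$. The additive losses sum to at most $5k\Delta/\varepsilon=\varepsilon\Omega/2\le\varepsilon\,\mathrm{opt}$. Adding the tasks that we guessed at the start proves the lemma. ∎

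Since $\alpha$ is a constant, rescaling $\varepsilon$ proves Theorem 3. Theorem 1 then follows from Theorem 2.

## A Omitted Proofs

### A.1 Proof of Lemma 5

For a path or a cycle, two hubs suffice, so assume that $G$ is neither. All degrees are less than $t$. Every spanning tree has fewer than $t$ leaves, because contracting its other vertices gives a star. In particular, fewer than $t$ vertices have degree 1.

Suppose that $h$ vertices have degree at least 3. A ball of radius 2 has at most $t^2$ vertices, so we can greedily pick at least $h/t^2$ of these $h$ vertices at pairwise distance at least 3. The edges incident to the picked vertices form disjoint stars, which extend to a spanning tree. This tree has at least $h/t^2+2$ leaves, and so $h\le t^2(t-3)$.

Hence at most $t^3$ vertices have degree other than 2, and we make them hubs. Suppressing all other vertices leaves a multigraph with at most $t^4/2$ edges. We add one more hub on each of its loops, which gives at most $t^4$ segments. ∎

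### A.2 Proof of Lemma 8

Let
$$p:=\frac{\varepsilon}{4q},\qquad h:=\left\lceil\frac1p\ln\frac{q+2}p\right\rceil,\qquad K:=h+\frac6p.$$
We remove two sets of tasks from $S$.

**The first set.** Fix an order of $S$ by nonincreasing demand. For each edge $e$ with $|S(e)|\ge h$, let $\mathrm{Top}(e)$ consist of the first $h$ members of $S(e)$. Let $\mathcal F$ be the family of the distinct sets $\mathrm{Top}(e)$.

Let $U\subseteq S$ be nonempty. Cutting the segments at the endpoints of the tasks of $U$ gives at most $q+2|U|$ subpaths, and on each of them $S(e)\cap U$ is constant. If $\mathrm{Top}(e)\subseteq U$, then $\mathrm{Top}(e)$ consists of the first $h$ members of $S(e)\cap U$. So at most $(q+2)|U|$ sets of $\mathcal F$ are contained in $U$. By Hall's theorem, we can choose a representative in each set of $\mathcal F$ such that no task represents more than $q+2$ sets.

Sample each task of $S$ independently with probability $p$. Then add the representative of every set of $\mathcal F$ that the sample misses. A given task is in the result with probability at most $p+(q+2)(1-p)^h\le2p$. Hence some set $Q_1$ meets every $\mathrm{Top}(e)$ and has $w(Q_1)\le2p\,w(S)$.

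**The second set.** For $j\ge0$, let $S^j$ consist of the members of $S$ with demand in $[2^j,2^{j+1})$. Fix $j$ and a segment. The edges that a route has in this segment form at most two maximal subpaths. For each such subpath $I$ of a member of $S^j$, introduce a variable $x_I\in[0,1]$ whose weight is the profit of that member. Require
$$\sum_{I\ni e}x_I\ge\lfloor p\,|S^j(e)|\rfloor\qquad\text{for every edge }e\text{ of the segment.}$$
The constraint matrix is an interval matrix, so it is totally unimodular. Setting all variables to $p$ is feasible. Thus there is an integral solution of weight at most $2p\,w(S^j)$.

Let $Q_2$ contain every task with a chosen subpath, over all $j$ and all segments. Then $w(Q_2)\le2qp\,w(S)$. Distinct subpaths through one edge belong to distinct tasks, so $Q_2$ contains at least $\lfloor p\,|S^j(e)|\rfloor$ members of each $S^j(e)$.

**The slack.** Let $S_1:=S\setminus(Q_1\cup Q_2)$. We lose at most $(2+2q)p\,w(S)\le\varepsilon w(S)$. Since $S$ respects the capacities, $s(e)$ is at least the total demand removed from $e$.

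Fix an edge $e$. At most $h$ members of $S(e)$ have demand more than $s(e)$. This is clear if $|S(e)|<h$. Otherwise we removed a member of $\mathrm{Top}(e)$, so every member outside $\mathrm{Top}(e)$ has demand at most $s(e)$.

The members of $S(e)$ with demand at most $s(e)$ have total demand at most
$$\sum_{j:\,2^j\le s(e)}2^{j+1}|S^j(e)|\ \le\ \frac2p\sum_{j:\,2^j\le s(e)}2^j\big(\lfloor p\,|S^j(e)|\rfloor+1\big)\ \le\ \frac2p\big(s(e)+2s(e)\big)=\frac{6s(e)}p.$$
This proves (2.1) for $x=s(e)$. For larger $x$, use $s(e)\ge1$ and $\min\{d(i),x\}\le\frac{x}{s(e)}\min\{d(i),s(e)\}$. ∎

### A.3 Proof of Corollary 4

If $K_{1,t}\notin\mathcal G$, then no graph of $\mathcal G$ has a $K_{1,t}$ minor, and Theorem 1 applies.

Otherwise $\mathcal G$ contains all stars. Unsplittable flow on stars contains the demand matching problem, whose APX-hardness is due to Shepherd and Vetta [SV07]. For completeness we give a short reduction from maximum independent set in cubic graphs, which is APX-hard [AK00].

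Given a cubic graph $\Gamma$, build a star with one leaf for each vertex $v$ and one leaf for each edge $f$ of $\Gamma$. The star edge at $v$ has capacity 3, and the star edge at $f$ has capacity 1. For each $v$, create a task of demand 3 between $v$ and the center. For each incident pair $v\in f$, create a task of demand 1 between $v$ and $f$. All profits are 1.

An independent set $I$ gives a solution of profit $|I|+|E(\Gamma)|$. It takes the demand-3 tasks of $I$ and, for each $f$, one task that joins $f$ to an endpoint outside $I$.

Conversely, suppose that a solution takes the demand-3 tasks of a set $I$ that spans $y$ edges of $\Gamma$. Its profit is at most $|I|+|E(\Gamma)|-y$. Deleting one endpoint of each spanned edge leaves an independent set of size at least $|I|-y$.

So $\mathrm{opt}=|E(\Gamma)|+a$, where $a$ is the independence number of $\Gamma$, and the additive error of a solution carries over to the independent set. Since $a\ge|V(\Gamma)|/4$, we have $\mathrm{opt}\le7a$. The construction is therefore an L-reduction. ∎
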